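\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}_\mu}
\newcommand{\Ent}{\mathbf{Ent}_\mu}
\newcommand{\Var}{\mathbf{Var}_\mu}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\begin{document}

\title[Stein kernels and isoperimetric inequalities]{Stein kernels, Hilbert--Schmidt bounds and isoperimetric inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let a probability measure on $\R^d$ have a symmetric Stein kernel $K$, merely measurable, with $K\geq \alpha\,\Id$ for some $\alpha>0$ and $\|K-\Id\|_{HS}\leq S$. We prove that it satisfies the Gaussian isoperimetric inequality, and hence the log-Sobolev inequality, with constants depending only on $\alpha$ and $S$. Among the conditions which confine the kernel to a set of positive definite matrices star-shaped about $\Id$, these two bounds are also necessary for uniform constants. A weighted form of the result gives a multidimensional counterpart, under two-sided bounds, of the log-Sobolev criterion of Kulik and Tymoshkevych. Their one-sided condition is shown to be insufficient already in the plane. The inequalities follow from a comparison theorem in which the Gaussian measure is replaced by any log-concave measure with a $C^1$ potential.
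\end{abstract}

\maketitle

\section{Introduction}

A \emph{Stein kernel} of a probability measure $\mu$ on $\R^d$ is a matrix-valued weight $K$ whose $\mu$-divergence $\delta_\mu(K)$ equals $x$. The standard Gaussian measure is characterized by $K=\Id$, and the size of $K-\Id$ controls the Wasserstein distance from $\mu$ to it; see \cite{LNP}, and \cite{FM} for other reference measures. A Poincar\'e inequality for a centered measure yields a Stein kernel \cite{CFP}. In the opposite direction, a weighted Poincar\'e inequality holds on the line, see \cite{Sau}, and in $\R^d$ for the particular kernel constructed from the moment map \cite{Fa}. Kulik and Tymoshkevych \cite{KT} proved on the line that if $v=\delta_\mu(K)$ and $Kv'\geq\alpha>0$, then, under some smoothness and growth assumptions, $\mu$ satisfies the log-Sobolev inequality with the weight $K$. In particular, a Stein kernel bounded away from $0$ and $\infty$ gives the classical log-Sobolev inequality. They left the multidimensional case open \cite[Remark 3]{KT}. For $d\geq 2$ a Stein kernel is far from unique and gives no explicit formula for the density, and we know of no earlier isoperimetric or log-Sobolev inequality derived from pointwise bounds on an arbitrary kernel.

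In this paper we answer that question. The one-sided condition of \cite{KT} is not sufficient when $d=2$. On the other hand, a symmetric Stein kernel which is uniformly positive definite, and stays at a bounded Hilbert--Schmidt distance from $\Id$, yields the \emph{Gaussian isoperimetric inequality}, which is stronger than the log-Sobolev one. The constant depends only on these two bounds, and no regularity of $K$ or $\mu$ is needed. In a fixed dimension this covers every bounded, uniformly positive definite kernel. For classes of positive definite matrices star-shaped about $\Id$, the two bounds are necessary as well (Theorem \ref{t3}). The weighted inequalities hold for a general pair $(K,v)$, provided $v$ is a diffeomorphism and the bounds are imposed on $K(v')^*$ (Theorem \ref{t2}). These inequalities come from Theorem \ref{t1}. It treats weights obeying the same bounds whose divergence is the gradient of a convex $C^1$ function $V$, and it turns concentration of the measure $e^{-V}dx$ into isoperimetry for $\mu$. The constant is doubly exponential in the bound on $\tr K-d-\log\det K$, and Section \ref{s4} shows that it has to be.

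The Bakry--\'Emery criterion, used in \cite{KT}, requires derivatives of $K$. We use transportation of mass instead, and construct Lipschitz functions which are subsolutions for all admissible values of $K$ at once. The starting point is the inequality between determinant and trace, as in Cordero-Erausquin's proof of the log-Sobolev inequality \cite{CE} and Serre's work on positive tensors \cite{Se}. Used once, it loses a constant factor in volume, which makes it useless for sets that are not small. We remove this loss by transporting at many scales simultaneously. Paraboloids of many openings are a familiar tool in the Krylov--Safonov theory; see \cite{Sav} and especially \cite{Mo}.

\section{Weighted perimeters and comparison with a log-concave measure}\label{s2}

Let $\mu$ be a Borel probability measure on $\R^d$; it is not assumed to have a density. We write $\E$, $\Var$, $\Ent$ for the expectation, variance and entropy with respect to $\mu$. The Euclidean norm and the operator norm are denoted by $\|\cdot\|$, and the scalar product by $(\cdot,\cdot)$. Let $K:\R^d\to\R^{d\times d}$ and $v:\R^d\to\R^d$ be locally $\mu$-integrable. Following \cite{KT}, we write $v=\delta_\mu(K)$ if
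\be\label{IBP}
\E (K\nabla f)=\E (fv),\qquad f\in C_c^\infty(\R^d).
\ee
The \emph{weighted perimeter} of a Borel set $U$ is
$$
\Per_K(U)=\inf\ \liminf_{n\to\infty}\E\|K\nabla g_n\|,
$$
where the infimum is over all sequences of smooth $g_n:\R^d\to[0,1]$ converging to $1_U$ in $L_1(\mu)$. A set and its complement have the same perimeter. For $K=\Id$ we write $\Per(U)$; this quantity does not exceed the Minkowski content $\mu^+(U)$. Let $\varphi,\Phi$ be the standard Gaussian density and distribution function on $\R$, and let $I=\varphi\circ\Phi^{-1}$.

For a symmetric positive definite matrix $A$ put
$$
\cD(A)=\tr A-d-\log\det A.
$$
This is a convex function of $A$, and it is the sum over the eigenvalues $a$ of
\be\label{scalar}
a-1-\log a=(a-1)^2\int_0^1\frac{\tau\,d\tau}{1-\tau+\tau a}.
\ee
Hence, for $\alpha\in(0,1]$,
\be\label{HS1}
A\geq\alpha\,\Id\quad\Longrightarrow\quad \cD(A)\leq \frac{\|A-\Id\|_{HS}^2}{2\alpha}.
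\ee
Conversely, $\cD(A)\leq D$ implies
\be\label{HS2}
e^{-D-1}\Id\leq A\leq 2(D+1)\Id,\qquad \|A-\Id\|_{HS}^2\leq 4D(D+1).
\ee

We fix a reference probability measure $\nu(dx)=e^{-V(x)}dx$, where $V\in C^1(\R^d)$ and $V-\kappa\|x\|^2/2$ is convex for some $\kappa\geq 0$. Its Poincar\'e constant is denoted by $C_P(\nu)$. For $t>0$, let $\lambda_\nu(t)$ be the largest $\lambda\geq0$ such that
\be\label{conc}
\int e^{\lambda\psi}\,d\nu\leq e^t\quad\hbox{for every 1-Lipschitz $\psi$ with }\int\psi\,d\nu=0.
\ee
The function $\lambda_\nu$ is positive, finite and nondecreasing. By Jensen's inequality,
\be\label{scal}
\lambda_\nu(\theta t)\geq\theta\lambda_\nu(t),\qquad \theta\in(0,1].
\ee
When $\kappa=0$, the expression $\|b\|^2/(2\kappa)$ below means $0$ for $b=0$ and $+\infty$ otherwise.

\begin{theorem}\label{t1}
Let $K$ be $\mu$-integrable, and let $\delta_\mu(K)=\nabla V+b$ for some function $b:\R^d\to\R^d$. Assume that, $\mu$-a.e., the matrix $K^{\rm s}=(K+K^*)/2$ is positive definite and
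\be\label{hyp}
\cD(K^{\rm s})+\frac{\|b\|^2}{2\kappa}\leq D.
\ee
Put $c_D=\exp(-e^{7D+6})$.

I. For every Borel set $U$ with $p=\min(\mu(U),1-\mu(U))>0$,
\be\label{main}
\Per_K(U)\geq c_D\,p\,\lambda_\nu\Big(\log\frac1p\Big).
\ee

II. If $\kappa>0$, then for every Borel set $U$ and every $f\in C_c^\infty(\R^d)$,
$$
\Per_K(U)\geq c_D\sqrt\kappa\, I(\mu(U)),\qquad
\Ent f^2\leq\frac{2}{c_D^2\kappa}\,\E\|K\nabla f\|^2.
$$

III. For any $\kappa\geq 0$ and every $f\in C_c^\infty(\R^d)$,
$$
\Var f\leq \frac{16\,C_P(\nu)}{c_D^2}\,\E\|K\nabla f\|^2.
$$
\end{theorem}

\begin{rem}\label{r1}
If $K$ is symmetric, then $\|K\|\leq 2(D+1)$ by (\ref{HS2}). All the inequalities then hold without the weight, with $c_D/(2D+2)$ in place of $c_D$.
\end{rem}

\begin{rem}
For $K=\Id$ and $\mu=\nu$, statement I is a form of E.~Milman's theorem that concentration implies isoperimetry for log-concave measures \cite{Mi}. Statement II is then the Bakry--Ledoux inequality \cite{BL} with a worse constant; our method does not give $c_D\to1$ as $D\to0$. In Theorem \ref{t1} the measure $\mu$ need not satisfy any curvature bound, nor be a bounded perturbation of $\nu$. For instance, for every $a>0$ the planar density proportional to $\|x\|^{a-1}e^{-\|x\|^2/2}$ has the Stein kernel with radial eigenvalue $1$ and tangential eigenvalue $a$.
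\end{rem}

The proof rests on three lemmas. Call a pair $(A,b)$, consisting of a constant symmetric positive definite matrix and a constant vector, \emph{admissible} if
$$
\cD(A,b):=\cD(A)+\frac{\|b\|^2}{2\kappa}\leq D.
$$
For a function $u$ with a second order Taylor expansion at $x$, and $s>0$, put
$$
L_{A,b}u=\tr(A\nabla^2u)-(\nabla V+b,\nabla u),
$$
$$
J_su(x)=\det\big(\Id+s\nabla^2u(x)\big)\,e^{V(x)-V(x+s\nabla u(x))}
$$
if $\Id+s\nabla^2u(x)\geq0$, and $J_su(x)=0$ otherwise. Thus $J_su$ is the Jacobian of $x\mapsto x+s\nabla u(x)$ with respect to $\nu$. Finally, put
$$
q=32(3D+1)e^{4D+1},\qquad
G_\eta(h)=\min\Big\{\log\frac h{1+\eta},\ \eta^q\log\frac h{1+\eta}\Big\}.
$$
For $\eta\in(0,1/2]$ the function $G_\eta$ is increasing and concave on $(0,\infty)$. It is positive as soon as $h>1+\eta$, however large $D$ is.

\begin{lem}\label{l1}
For every $\eta\in(0,1/2]$ there is a finitely supported probability measure $m$ on $[1,\infty)$ with the following property. Whenever $0<h\leq\int J_su(x)\,m(ds)$, one has $L_{A,b}u(x)\geq G_\eta(h)$ for every admissible pair $(A,b)$.
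\end{lem}

\begin{proof}
Let $M=\nabla^2u(x)$ and $y=\nabla u(x)$. If $A$ and $\Id+sM$ are positive definite, then $\log\det(A(\Id+sM))\leq\tr(A(\Id+sM))-d$, that is,
$$
\log\det(\Id+sM)\leq s\tr(AM)+\cD(A).
$$
Also,
$$
V(x)-V(x+sy)\leq -s(\nabla V(x),y)-\frac{\kappa s^2\|y\|^2}2\leq -s(\nabla V(x)+b,y)+\frac{\|b\|^2}{2\kappa}.
$$
Therefore, for every pair with $A$ positive definite,
\be\label{ABP}
J_su(x)\leq\exp\big(sL_{A,b}u(x)+\cD(A,b)\big).
\ee

Now let $(A,b)$ be admissible. Put $\eps=e^{-D-1}/2$ and prolong the segment from $(\Id,0)$ to $(A,b)$:
$$
A'=A+\eps(A-\Id),\qquad b'=(1+\eps)b.
$$
By (\ref{HS2}) we have $A'\geq A/2$, so (\ref{scalar}) gives $\cD(A',b')\leq2(1+\eps)^2D\leq3D$. Write $\ell=L_{A,b}u(x)$ and $z=L_{\Id,0}u(x)-\ell$. Then $L_{A',b'}u(x)=\ell-\eps z$. Applying (\ref{ABP}) to $(\Id,0)$ and to $(A',b')$, we obtain
\be\label{tent}
J_su(x)\leq e^{s\ell}j(sz),\qquad j(t)=\exp\big(\min\{t,\,3D-\eps t\}\big).
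\ee
With $T=(3D+1)/\eps$ we have $q=16e^{3D}T$, and
$$
j(t)\leq1\ \ (t\leq0),\qquad j(t)\leq 1+2e^{3D}t\ \ (t\geq0),\qquad j(t)\leq\tfrac12\ \ (t\geq T).
$$

Let $\theta=1-1/q\geq 3/4$, and let $N\geq 0$ be the least integer with $\theta^{N+1}\leq\eta$. Then $e^{-N/q}\geq\theta^N>\eta$, so $2^N\leq\eta^{-q}$. Let $m$ give the points $2^k$, $k=0,\dots,N$, masses proportional to $\theta^k$. We claim that
\be\label{aver}
\int j(sz)\,m(ds)\leq1+\eta,\qquad z\in\R.
\ee
This is clear for $z\leq0$. For $z>0$, let $n$ be the number of $k\in\{0,\dots,N\}$ with $2^kz<T$. For $k<n$ we have $2^kz\leq 2T\,2^{k-n}$, hence
$$
\sum_{k<n}\theta^k\big(j(2^kz)-1\big)\leq4e^{3D}T\,\theta^n\sum_{i\geq1}(2\theta)^{-i}\leq\frac q2\,\theta^n .
$$
The remaining terms satisfy
$$
\sum_{k=n}^N\theta^k\big(j(2^kz)-1\big)\leq-\frac12\sum_{k=n}^N\theta^k=-\frac q2\big(\theta^n-\theta^{N+1}\big).
$$
The whole sum is thus at most $q\eta/2$. Since $\sum_{k=0}^N\theta^k=q(1-\theta^{N+1})\geq q/2$, this proves (\ref{aver}).

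The measure $m$ is carried by $[1,\eta^{-q}]$. So (\ref{tent}) and (\ref{aver}) give $h\leq(1+\eta)\exp(\max\{\ell,\eta^{-q}\ell\})$, which is the assertion.
\end{proof}

Next we construct functions to which Lemma \ref{l1} applies. Fix $\eta$ and the corresponding $m$, and let $\Omega$ be the closed ball of radius $r$ centered at $0$. For $u,h\in C(\Omega)$ put
$$
Q_su(y)=\min_{x\in\Omega}\Big(u(x)+\frac{\|x-y\|^2}{2s}\Big),\qquad y\in\Omega,
$$
$$
\cF_h(u)=\int\!\!\int_\Omega Q_su\,d\nu\,m(ds)-\int_\Omega uh\,d\nu .
$$
The functional $\cF_h(u)$ is concave in $u$ and jointly continuous in $(u,h)$. Let $\cC$ be the set of $2r$-Lipschitz functions $u:\Omega\to[-4r^2,0]$, which is convex and compact in $C(\Omega)$. Maximizing $\cF_h$ over $\cC$ is the dual problem for transporting $h\nu$ into a part of $\nu\otimes m$. We treat it by the variational argument of Gangbo \cite{Ga}.

\begin{lem}\label{l2}
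Let $h\in C(\Omega)$ be positive, with $\int_\Omega h\,d\nu<\nu(\Omega)$. Every maximizer of $\cF_h$ over $\cC$ extends to a function $u\leq0$ on $\R^d$ such that
\begin{itemize}
\item[(i)] $u+\|x\|^2/2$ is convex, and $\sqrt{-2u}$ is $1$-Lipschitz;
\item[(ii)] $\nu(u=0)\geq\nu(\Omega)-\int_\Omega h\,d\nu$;
\item[(iii)] $L_{A,b}u\geq G_\eta(h)$ Lebesgue-a.e. in $\Omega$, for every admissible pair $(A,b)$.
\end{itemize}
\end{lem}

\begin{proof}
For any nonpositive $u\in C(\Omega)$ define
$$
u^\flat(x)=\max_{y\in\Omega,\ s\in\operatorname{supp}m}\Big(Q_su(y)-\frac{\|x-y\|^2}{2s}\Big),\qquad x\in\R^d.
$$
Since $Q_su\leq u\leq0$, we have $u^\flat\leq0$ on $\R^d$. On $\Omega$ the function $u^\flat$ is $2r$-Lipschitz, $u^\flat\leq u$, and $Q_su^\flat=Q_su$ for $s\in\operatorname{supp}m$. Hence $\cF_h(u^\flat)\geq\cF_h(u)$, with equality only if $u^\flat=u$ on $\Omega$. Adding a nonnegative constant does not decrease $\cF_h$, and $u^\flat-\max_\Omega u^\flat\in\cC$. Consequently, a maximizer $u$ over $\cC$ is a maximizer over all nonpositive continuous functions, and it equals $u^\flat$ on $\Omega$. We extend it by $u^\flat$.

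Because $s\geq1$, the function $u+\|x\|^2/2$ is a maximum of convex functions. At a point of differentiability this gives
$$
0\geq u\big(x+\nabla u(x)\big)\geq u(x)+\tfrac12\|\nabla u(x)\|^2 .
$$
So $\sqrt{\eps-2u}$ is $1$-Lipschitz for every $\eps>0$, and (i) follows.

The function $Q_su$ is Lipschitz. At every interior point $y$ where it is differentiable, the minimum defining $Q_su(y)$ is attained at the single point $x_s(y)=y-s\nabla Q_su(y)$. At such $y$, for $\zeta\in C(\Omega)$, the derivative of $Q_s(u+\eps\zeta)(y)$ at $\eps=0$ is $\zeta(x_s(y))$, and the difference quotients are bounded by $\max|\zeta|$. Put
$$
\sigma=\int(\nu|_\Omega)\circ x_s^{-1}\,m(ds).
$$
By maximality, $\int_\Omega\zeta\,d(\sigma-h\nu)\leq0$ whenever $u+\eps\zeta\leq0$ for small $\eps>0$. Taking arbitrary $\zeta\leq0$ we get $\sigma\geq h\nu$ on $\Omega$. Taking $\zeta=-u$ we see that $\sigma-h\nu$ is carried by $\{u=0\}$. If $u(x_s(y))=0$, then
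$$
\frac{\|x_s(y)-y\|^2}{2s}=Q_su(y)\leq u(y)\leq0,
$$
so that $u(y)=0$. Thus $\nu(u=0)\geq\sigma(u=0)\geq(\sigma-h\nu)(\Omega)$, which is (ii).

By Alexandrov's theorem there is a Borel set $\Omega_0$ of full measure in the interior of $\Omega$ on which $u$ has a second order expansion and $\nabla u$ is approximately differentiable with derivative $\nabla^2u$. If $x=x_s(y)\in\Omega_0$, the conditions for a minimum read $y=x+s\nabla u(x)$ and $\Id+s\nabla^2u(x)\geq0$. The area formula \cite[3.1.8, 3.2.5]{Fe} therefore gives $\nu(x_s^{-1}(B))\leq\int_BJ_su\,d\nu$ for every Borel $B\subset\Omega_0$. Together with $\sigma\geq h\nu$, this shows that $h\leq\int J_su\,m(ds)$ a.e. in $\Omega$. Now (iii) follows from Lemma \ref{l1}.
\end{proof}

So far $\mu$ and $K$ have played no role. They enter through the next lemma.

\begin{lem}\label{l3}
Let $w$ be semiconvex and $W$-Lipschitz on $\Omega$, and let $\Gamma\in C(\Omega)$. Suppose that $L_{A,b}w\geq\Gamma$ a.e. in $\Omega$ for every admissible pair. Then, under the assumptions of Theorem \ref{t1},
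$$
\E(\Gamma g)\leq W\,\E\|K\nabla g\|
$$
for every smooth $g\geq0$ with compact support in the interior of $\Omega$.
\end{lem}

\begin{proof}
Let $w_\eps=w*\rho_\eps$ be a standard mollification. The singular part of the distributional Hessian of $w$ is nonnegative. Hence, on the support of $g$ and for small $\eps$,
$$
\tr(A\nabla^2w_\eps)-(b,\nabla w_\eps)\geq\big(\Gamma+(\nabla V,\nabla w)\big)*\rho_\eps
$$
for every admissible pair. Since $\Gamma$ and $\nabla V$ are continuous, $L_{A,b}w_\eps\geq\Gamma-o(1)$ at every point of the support of $g$, uniformly in the point and in the pair. So for $\mu$-a.e. $x$ we may take the pair $(K^{\rm s}(x),b(x))$. Apply the $i$-th component of (\ref{IBP}) to $f=g\,\partial_iw_\eps$ and sum over $i$:
$$
\E\Big(g\big[\tr(K^{\rm s}\nabla^2w_\eps)-(\nabla V+b,\nabla w_\eps)\big]\Big)=-\E(K\nabla g,\nabla w_\eps)\leq W\,\E\|K\nabla g\|.
$$
It remains to let $\eps\to0$.
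\end{proof}

We now make two choices of $h$. The first gives an auxiliary comparison of $\mu$ and $\nu$. In a fixed dimension and locally, such a comparison is the classical $A_\infty$ property of adjoint solutions \cite{Ba}, \cite{FS}. Below, $\chi:\R^d\to[0,1]$ is a smooth function with compact support in the open unit ball, equal to $1$ for $\|x\|\leq1/2$.

\begin{prop}\label{p1}
Under the assumptions of Theorem \ref{t1}, for every Borel set $U$,
$$
\mu(U)\geq\frac12\Big(\frac{\nu(U)}8\Big)^{q+1}.
$$
\end{prop}

\begin{proof}
Let $\xi:\R^d\to[0,1]$ be continuous and not identically zero. Put
$$
\eta=\frac18\int\xi\,d\nu,\qquad h=1+2\eta-\frac\xi2 .
$$
For large $r$ we have $\int_\Omega h\,d\nu<\nu(\Omega)$. The quantity $G_\eta(h)$ is a concave function of the value of $\xi$. It is at least $\eta^{q+1}/2$ at $\xi=0$, and at least $-\log2$ at $\xi=1$. Hence $G_\eta(h)\geq\eta^{q+1}/2-\xi$. Apply Lemma \ref{l3} to the function $u$ of Lemma \ref{l2}, with $W=2r$ and $g=\chi(\cdot/r)$:
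$$
\E\Big(\big(\tfrac12\eta^{q+1}-\xi\big)g\Big)\leq2\max\|\nabla\chi\|\int_{\|x\|\geq r/2}\|K\|\,d\mu .
$$
Letting $r\to\infty$ gives $\E\xi\geq\eta^{q+1}/2$. The assertion follows for compact $U$ by letting $\xi\downarrow1_U$, and in general by inner regularity.
\end{proof}

To estimate a perimeter we need a subsolution whose Lipschitz constant does not depend on $r$. By (i), taking a square root of $-u$ provides one, but it weakens (iii) where $|u|$ is large. We compensate by making $h$ grow with $|u|$, which leads to a fixed point problem.

\begin{prop}\label{p2}
Under the assumptions of Theorem \ref{t1}, let $t\geq2/3$ and let $U$ be a Borel set with $\nu(U)<e^{-t}$. Then
$$
\Per_K(U)\geq c_1\lambda_\nu(t)\,\mu(U),\qquad c_1=\frac{8^{-q}}{100}.
$$
\end{prop}

\begin{proof}
Write $\lambda=\lambda_\nu(t)$. It suffices to prove that for every smooth $g:\R^d\to[0,1]$,
\be\label{key}
c_1\lambda\int_Ug\,d\mu-3\lambda\int_{\R^d\setminus U}g\,d\mu\leq\E\|K\nabla g\| .
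\ee
By inner regularity of $\mu$ we may assume that $U$ is compact. We may also assume that $g$ has compact support, because $\E\|K\nabla(\chi(\cdot/n))\|\to0$. Choose a continuous $\xi:\R^d\to[0,1]$ with $\xi=1$ on $U$ and $\int\xi\,d\nu\leq e^{-t}$. Take $\eta=1/8$, and take $r$ so large that $\nu(\Omega)\geq9/10$ and the support of $g$ lies in the interior of $\Omega$.

For $u\in\cC$ put
$$
\tilde h[u]=\frac1{10}+\frac54\,\xi\exp\Big(\frac{\lambda\sqrt{-2u}}{100}\Big),\qquad
h[u]=\tilde h[u]\,\min\Big\{1,\ \frac{4/5}{\int_\Omega\tilde h[u]\,d\nu}\Big\}.
$$
The map $u\mapsto h[u]$ is continuous from $\cC$ to $C(\Omega)$. So the correspondence which assigns to $u$ the set of maximizers of $\cF_{h[u]}$ over $\cC$ has a closed graph and nonempty convex values. Such a correspondence on a compact convex subset of a Banach space has a fixed point, by the Kakutani--Fan--Glicksberg theorem \cite{Gl}. Let $u$ be a fixed point and $h=h[u]$.

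Since $\int_\Omega h\,d\nu\leq4/5$, Lemma \ref{l2} applies. The function $\psi=\sqrt{-2u}$ is $1$-Lipschitz on $\R^d$, and $\nu(\psi=0)\geq1/10$. Let $\bar\psi=\int\psi\,d\nu$. Applying (\ref{conc}) to $\bar\psi-\psi$ gives $e^{\lambda\bar\psi}\leq10e^t$. Applying it to $\psi-\bar\psi$ then gives $\int e^{\lambda\psi}d\nu\leq10e^{2t}$. By H\"older's inequality and $t\geq2/3$,
$$
\int\xi e^{\lambda\psi/100}\,d\nu\leq e^{-0.99t}(10e^{2t})^{0.01}=10^{0.01}e^{-0.97t}<0.56 .
$$
Thus $\int_\Omega\tilde h[u]\,d\nu<4/5$, and so $h=\tilde h[u]$. It follows that
\be\label{Gh}
G_\eta(h)\geq-3\ \hbox{ on }\Omega,\qquad
G_\eta(h)\geq8^{-q}\Big(\log\frac{10}9+\frac{\lambda\psi}{100}\Big)\geq c_1(1+\lambda\psi)\ \hbox{ on }U\cap\Omega.
\ee

Let $w=\Theta(u)$, where $\Theta(z)=-\sqrt{\lambda^{-2}-2z}$. On $(-\infty,0]$ the function $\Theta$ is convex and $0<\Theta'\leq\lambda$, so $w$ is semiconvex. Moreover, $w=-\sqrt{\lambda^{-2}+\psi^2}$ is $1$-Lipschitz. For every admissible pair, a.e. in $\Omega$,
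$$
L_{A,b}w=\Theta'(u)L_{A,b}u+\Theta''(u)(A\nabla u,\nabla u)\geq\Gamma:=\frac{\lambda\,G_\eta(h)}{\sqrt{1+\lambda^2\psi^2}} .
$$
By (\ref{Gh}), $\Gamma\geq-3\lambda$ on $\Omega$ and $\Gamma\geq c_1\lambda$ on $U\cap\Omega$. Lemma \ref{l3} with $W=1$ gives (\ref{key}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}: statement I]
We may assume that $\mu(U)=p\leq1/2$. Put $l=\log(1/p)$. By Proposition \ref{p1},
$$
\nu(U)\leq8(2p)^{1/(q+1)}<e^{3-l/(q+1)}.
$$
If $l\geq6(q+1)$, apply Proposition \ref{p2} to $U$ with $t=l/(2q+2)$. Otherwise apply it with $t=2/3$ to whichever of $U$ and $\R^d\setminus U$ has $\nu$-measure at most $1/2<e^{-2/3}$; this set has $\mu$-measure at least $p$. In both cases $t\geq l/(9q+9)$, and (\ref{scal}) yields
$$
\Per_K(U)\geq\frac{8^{-q}}{900(q+1)}\,p\,\lambda_\nu(l).
$$
Since $86\leq q\leq87e^{7D}$, the constant is at least $e^{-3q}\geq c_D$.
\end{proof}

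\begin{proof}[Proof of Theorem \ref{t1}: statements II and III]
For $\kappa>0$, the integral in (\ref{conc}) is at most $e^{\lambda^2/(2\kappa)}$; see \cite{BoL}, \cite{Le}. Hence $\lambda_\nu(t)\geq\sqrt{2\kappa t}$. Since $I(p)=I(1-p)$ and $I(p)\leq p\sqrt{2\log(1/p)}$, inequality (\ref{main}) gives $\Per_K(U)\geq cI(\mu(U))$ with $c=c_D\sqrt\kappa$.

The passage to the log-Sobolev inequality is the usual rearrangement argument, which we include because of the weight. Let $F$ be the distribution function of $f$ under $\mu$, and let $\vartheta(t)=\E(\|K\nabla f\|\mid f=t)$. Approximate $1_{\{f>t\}}$ by smooth nondecreasing functions of $f$ which rise from $0$ to $1$ on $[t,t+\eps]$ with slope at most $(1+\eps)/\eps$. This shows that, for a.e. $t$, the Lebesgue derivative of the finite measure $\vartheta\,dF$ is at least $\Per_K(f>t)$. Thus
\be\label{coarea}
c\,I(F(t))\,dt\leq\vartheta(t)\,dF(t).
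\ee
The nondecreasing function $k=F^{-1}\circ\Phi$ carries the standard Gaussian measure to $dF$. The measure $dk$ is the image of Lebesgue measure on $\{0<F<1\}$ under $z=\Phi^{-1}\circ F$. Also $z(k(x))=x$ unless $k(x)$ is an atom of $dF$. For a Borel set $B\subset\R$, integrate (\ref{coarea}) over $z^{-1}(B)$ with the countably many atoms removed:
$$
c\int_B\varphi\,dk\leq\int_B\vartheta(k(x))\varphi(x)\,dx .
$$
So $k$ is locally absolutely continuous and $ck'\leq\vartheta(k)$. Gross's inequality \cite{Gr} on the line and Jensen's inequality now give
$$
\Ent f^2\leq2\int(k')^2\varphi\,dx\leq\frac2{c^2}\,\E\vartheta(f)^2\leq\frac2{c^2}\,\E\|K\nabla f\|^2.
$$

For statement III, the integral in (\ref{conc}) is at most $3$ when $\lambda=C_P(\nu)^{-1/2}$; see \cite[Section 3.1]{Le}. By (\ref{scal}), $\lambda_\nu(\log2)\geq\frac12C_P(\nu)^{-1/2}$. Hence (\ref{main}) gives
$$
\Per_K(U)\geq \tfrac12c_DC_P(\nu)^{-1/2}\min(\mu(U),1-\mu(U)).
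$$
Repeat the rearrangement argument with the density $e^{-|x|}/2$ in place of $\varphi$. The function $I$ is then replaced by $\min(p,1-p)$, and the Poincar\'e constant of this density is $4$.
\end{proof}

\section{Weighted log-Sobolev inequalities in $\R^d$}\label{s3}

The criterion of \cite[Theorem 3]{KT} is stated in terms of the product $Kv'$. In $\R^d$ its role is played by the matrix $K(v')^*$, where $v'=(\partial_jv_i)_{i,j}$ is the Jacobian matrix. In the next theorem $K$ need not be bounded or symmetric, $v$ need not be a gradient, and no matrices are required to commute.

\begin{theorem}\label{t2}
Let $v=\delta_\mu(K)$ be a $C^\infty$-diffeomorphism of $\R^d$ onto $\R^d$. Assume that $K(v')^*$ is $\mu$-integrable, and that its symmetric part $A$ is positive definite with $\cD(A)\leq D$, $\mu$-a.e. Then for every Borel set $U$ and every $f\in C_c^\infty(\R^d)$,
\be\label{LSI}
\Per_K(U)\geq c_D\,I(\mu(U)),\qquad \Ent f^2\leq\frac2{c_D^2}\,\E\|K\nabla f\|^2 .
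\ee
If $K$ is bounded, the same inequalities hold without the weight, with $c_D/\sup\|K\|$ in place of $c_D$.
\end{theorem}

\begin{rem}
If $\alpha\,\Id\leq A\leq\beta\,\Id$ with $\alpha>0$, the bound on $\cD(A)$ holds with
$$
D=d\max\{\alpha-1-\log\alpha,\ \beta-1-\log\beta\}.
$$
In contrast with the case $d=1$, the upper bound on $A$ cannot be dropped (Example \ref{e1}). Under these two bounds alone, the dependence on $d$ cannot be avoided either (Example \ref{e2}).
\end{rem}

\begin{proof}[Proof of Theorem \ref{t2}]
Put $\tilde\mu=\mu\circ v^{-1}$ and $\tilde K=(K(v')^*)\circ v^{-1}$. For smooth $g$,
$$
K\nabla(g\circ v)=(\tilde K\nabla g)\circ v,
$$
and $g\mapsto g\circ v$ is a bijection of $C_c^\infty(\R^d)$. By (\ref{IBP}), $\tilde K$ is a Stein kernel of $\tilde\mu$. The same identity shows that $\Per_K(U)$ equals the $\tilde K$-perimeter of $v(U)$ with respect to $\tilde\mu$. Now apply statement II of Theorem \ref{t1} to $\tilde\mu,\tilde K$, with $\nu$ the standard Gaussian measure, $\kappa=1$ and $b=0$.
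\end{proof}

For $v(x)=x$ we obtain the multidimensional version of the two-sided criterion in \cite[Proposition 2]{KT}. In this case the hypothesis is optimal, in the following sense.

\begin{theorem}\label{t3}
Let $\cK$ be a nonempty set of symmetric positive definite matrices, possibly of different sizes, which contains with every matrix the segment joining it to $\Id$. Let $\mathcal M$ be the class of all probability measures, in all dimensions, having a Stein kernel with values in $\cK$. The following are equivalent.
\begin{itemize}
\item[\textbf{A.}] There are $\alpha>0$ and $S<\infty$ such that $A\geq\alpha\,\Id$ and $\|A-\Id\|_{HS}\leq S$ for all $A\in\cK$.
\item[\textbf{B.}] There is $c>0$ such that $\Per(U)\geq c\,I(\mu(U))$ for all $\mu\in\mathcal M$ and all Borel sets $U$.
\item[\textbf{C.}] There is $C<\infty$ such that $\Ent f^2\leq2C\,\E\|\nabla f\|^2$ for all $\mu\in\mathcal M$ and all $f\in C_c^\infty$.
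\end{itemize}
Under \textbf{A}, the constants $c$ and $C$ can be chosen to depend only on $\alpha$ and $S$.
\end{theorem}

\begin{proof}
The implication \textbf{A} $\Rightarrow$ \textbf{B} follows from (\ref{HS1}), Theorem \ref{t1} and Remark \ref{r1}. The rearrangement argument above gives \textbf{B} $\Rightarrow$ \textbf{C} with $C=c^{-2}$.

Assume \textbf{C} and let $A\in\cK$. We test on two-component Gaussian mixtures, whose log-Sobolev constants are known to degenerate in various regimes \cite{CM}. Let $\gamma=\mathcal N(0,\Id)$ and
$$
\mu_p=p\gamma+(1-p)\,\mathcal N(0,A),\qquad p\in[0,1].
$$
This measure has the Stein kernel $\pi\,\Id+(1-\pi)A$, where $\pi=p\,d\gamma/d\mu_p\in[0,1]$. So $\mu_p\in\mathcal M$. Its log-Sobolev inequality extends by truncation to smooth functions with polynomially growing gradient, and implies the Poincar\'e inequality with constant $C$. Linear functions, with $p=0$ and $p=1$, give $A\leq C\,\Id$ and $C\geq1$.

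Next take $\mu=\mu_{1/2}$ and $f(x)=((A-\Id)x,x)$, and put $S_A=\|A-\Id\|_{HS}$. The means of $f$ under the two components differ by $S_A^2$. Hence
$$
\tfrac14S_A^4\leq\Var f\leq C\,\E\|\nabla f\|^2\leq4C^2S_A^2,
$$
that is, $S_A\leq4C$.

Finally, let $a<1/2$ be an eigenvalue of $A$ with unit eigenvector $e$, and take $\mu=\mu_a$. Let $f(x)=\psi((x,e))$, where $\psi$ is smooth, $\psi=0$ on $(-\infty,1]$, $\psi=1$ on $[2,\infty)$, and $0\leq\psi'\leq2$. By Chebyshev's inequality, $\mu((x,e)>1)\leq2a$. Also $\E f^2\geq a(1-\Phi(2))\geq a/50$. Jensen's inequality gives $\Ent f^2\geq\E f^2\,\log(1/\mu(f\neq0))$, so
$$
\frac a{50}\log\frac1{2a}\leq\Ent f^2\leq16Ca .
$$
Thus $a\geq e^{-800C}/2$, and \textbf{A} holds.
\end{proof}

\section{Examples}\label{s4}

\begin{ex}\label{e1}
We show that the one-sided condition of \cite{KT} is not sufficient in the plane. Let $Y$ equal $0$ with probability $1/2$, and otherwise be uniformly distributed on the unit circle in $\R^2$. Integration by parts along the circle gives
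$$
\mathbf E\,Yf(Y)=\mathbf E\,K_0(Y)\nabla f(Y),\qquad K_0(y)=\|y\|^2\Id-yy^*.
$$
Let $Z$ be an independent standard Gaussian vector, let $r\geq3$, and let $\mu$ be the law of $X=rY+Z$. Then $\mu$ has the symmetric Stein kernel
$$
K(x)=\Id+r^2\,\mathbf E\big(K_0(Y)\mid X=x\big),\qquad \Id\leq K\leq(1+r^2)\Id .
$$
The density of $\mu$ is smooth and positive, and $K$ is smooth with bounded derivatives. Here $v'=\Id$, so $K(v')^*\geq\Id$.

Take $f(x)=\psi(\|x\|/r)$, where $\psi$ is smooth and nonincreasing, $\psi=1$ on $[0,1/3]$, $\psi=0$ on $[2/3,\infty)$, and $|\psi'|\leq4$. Outside the event $\{\|Z\|\geq r/3\}$, which has probability $e^{-r^2/18}$, we have $f(X)=1_{\{Y=0\}}$ and $\nabla f(X)=0$. Hence, as $r\to\infty$,
$$
\Ent f^2\to\tfrac12\log2,\qquad \Var f\to\tfrac14,\qquad
\E\|K\nabla f\|^2\leq\frac{16(1+r^2)^2}{r^2}\,e^{-r^2/18}\to0 .
$$
So this condition does not imply even a weighted Poincar\'e inequality with a uniform constant.

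The same example shows that the double exponential in $c_D$ is necessary. The law of $X/r$ has a Stein kernel with eigenvalues in $[r^{-2},1+r^{-2}]$, so it satisfies the assumptions of Theorem \ref{t2} with $D=4\log r$. Testing on $\psi(\|x\|)$, we see that for large $D$ any constant which can replace $c_D$ in (\ref{LSI}) is at most an absolute multiple of
$$
e^{-r^2/36}=\exp\big(-e^{D/2}/36\big).
$$
\end{ex}

\begin{ex}\label{e2}
The measure $\mu=\frac12\mathcal N(0,\Id)+\frac12\mathcal N(0,2\,\Id)$ on $\R^d$ has a Stein kernel whose values are scalar matrices between $\Id$ and $2\,\Id$. The shell $5d/4\leq\|x\|^2\leq3d/2$ has measure exponentially small in $d$, and each of the two sets it separates has measure tending to $1/2$. The Poincar\'e and log-Sobolev constants therefore grow at least exponentially in $d$, although all values of the kernel commute. For kernels between $\Id$ and $2\,\Id$, Theorem \ref{t2} gives a bound doubly exponential in $d$. We do not know the true rate for this class.

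Nor can the Hilbert--Schmidt norm be replaced by a Schatten norm of order $p>2$. For $1/p<a<1/2$, the $d\times d$ matrices $(1+d^{-a})\Id$ tend to $\Id$ in that norm, while their Hilbert--Schmidt distance from $\Id$ is unbounded. By Theorem \ref{t3}, no uniform log-Sobolev inequality holds for kernels with values in the segments joining them to $\Id$.
\end{ex}

\begin{ex}
Let $\mu$ be an arbitrary mixture of Gaussian measures $\mathcal N(y,A)$, each of which has relative entropy at most $H$ with respect to $\mathcal N(0,\Id)$; that is, $\cD(A)+\|y\|^2\leq2H$. Regard $(y,A)$ as random, and let $X$ have the conditional law $\mathcal N(y,A)$. Then $\mathbf E\,(X-y)f(X)=\mathbf E\,A\nabla f(X)$, so $\delta_\mu(K)=x+b$ with
$$
K(x)=\mathbf E(A\mid X=x),\qquad b(x)=-\mathbf E(y\mid X=x).
$$
By convexity, (\ref{hyp}) holds with $\kappa=1$ and $D=2H$. Theorem \ref{t1} and Remark \ref{r1} give
$$
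\Per(U)\geq\frac{c_{2H}}{4H+2}\,I(\mu(U)),
$$
whatever the dimension and the mixing distribution. For components with a common covariance, a dimension-free log-Sobolev inequality is due to \cite{CCN}, and isoperimetry follows from \cite{MS}; the constants there are much better than ours. The general criterion of \cite{CCN} requires finite $\chi^2$-distances between the components. In the present example these distances may be infinite.
\end{ex}

\end{document}
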